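# On a short proof of the regret bounds for randomized mirror descent on the simplex

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the two theorems of Gasnikov, Nesterov and Spokoiny on online mirror descent over the unit simplex. The first concerns convex losses. The second concerns linear losses and a method that plays a random vertex. Subgradient estimates are assumed unbiased, with bounded second moment for the bounds in expectation, and bounded almost surely for the tail bounds. The proof uses one elementary inequality twice: on the set of coordinates, and then on the probability space itself. No separate martingale inequality is needed, and all constants are kept or improved. When subgradients are noisy, the comparison point must be nonrandom, as the original proof also assumes implicitly. An example shows that these bounds are false without that assumption.

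**Keywords:** mirror descent, dual averaging, online optimization, exponential weights, randomization, large deviations.

## 1. Introduction

Mirror descent (MD) goes back to Nemirovski and Yudin [1]. On the simplex with the entropy prox-function, its dual averaging form [2] is exponential weighting of the accumulated subgradients. Stochastic versions were analysed in [3], [4].

Gasnikov, Nesterov and Spokoiny [5] studied two online versions. The first plays the vector of weights. The second, motivated by the matrix game algorithm of Grigoriadis and Khachiyan [6], plays a vertex drawn according to these weights. Theorems 1 and 2 of [5] bound the pseudo-regret of the two methods, in expectation and with high probability. The proofs use the conjugate of the entropy, the Lipschitz continuity of its gradient, two martingales and the Azuma–Hoeffding inequality [7], [8].

The shortest earlier route known to us has three stages:

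- Prove a pathwise bound by induction, using Hoeffding's lemma and Jensen's inequality, as Chernov and Zhdanov do [9, Theorem 2].
- Linearize the losses and separate the subgradient noise and the sampling noise as martingales (see [4] and [10, Lemma 4.1]).
- Apply the Azuma–Hoeffding inequality, whose proof is a second induction on exponential moments.

Links between regret and concentration are well known. Rakhlin and Sridharan [11] derive martingale tail bounds from regret bounds, finishing with a scalar concentration inequality. Luo and Schapire [12, §3.4] avoid Azuma's inequality for noiseless losses, but their exponential weights must then be tuned to the confidence level. Balsubramani [13], [14] treats both regret and concentration through identities for log-partition functions. Christofides and Hadjikyriakou [15] prove Azuma's inequality under a correlation condition weaker than the martingale property.

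In this paper only the computation of the first stage is kept. We carry it out on an arbitrary probability space and compare with a set rather than a point, as Freund and Schapire [16] do for finitely many experts. No novelty is claimed for that computation. The simplification comes from two observations about its use.

First, the third stage is a special case of the first. Take the outcomes of the random experiment as the "experts". Exponential weighting then gains nothing from supermartingale differences, and its regret bound against an event is an upper bound on the probability of that event. Second, the noise need not be decomposed. A single remainder, with nonpositive conditional mean, serves both methods.

For linear losses with bounded noisy subgradients and a nonrandom comparison point, this also replaces $\sqrt{18\Omega}$ in [5, Theorem 2] by $\sqrt{8\Omega}$. The correction of $N$ mentioned in [5, Remark 4] becomes unnecessary. The restriction on the comparison point is explained in Remark 1 and shown to be necessary in Example 2.

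## 2. Online MD with a noisy subgradient

Let $n\ge2$ and $S_n(1)=\{x\ge0:\sum_{i=1}^n x_i=1\}$, with vertices $e_1,\dots,e_n$. At step $k=1,\dots,N$ an adversary who knows the past chooses a function $f_k$. The method plays $x^k\in S_n(1)$ and observes a vector $g^k=\nabla_xf_k(x^k;\xi^k)$.

Let $\mathcal H_k$ be the $\sigma$-algebra generated by the first $k-1$ steps and the choice of $f_k$. The symbol $E_{\xi^k}$ denotes averaging over $\xi^k$ given $\mathcal H_k$, with $x$ held fixed. The $\xi^k$ need not be independent. Put

$$F_k(x)=E_{\xi^k}f_k(x;\xi^k),\qquad R(u)=\frac1N\sum_{k=1}^N\bigl(F_k(x^k)-F_k(u)\bigr),\quad u\in S_n(1).$$

The pseudo-regret is $\max_uE\,R(u)$. We use the **conditions** of [5], for all $k$ and all $x\in S_n(1)$:

1. $F_k$ is convex.
2. $E_{\xi^k}\nabla_xf_k(x;\xi^k)$ is a subgradient of $F_k$ at $x$.
3. $\|\nabla_xf_k(x;\xi^k)\|_\infty\le M$ almost surely.

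For bounds in expectation, condition 3 is weakened to

3a. $E_{\xi^k}\|\nabla_xf_k(x;\xi^k)\|_\infty^2\le M^2$.

By conditions 2 and 3a, $F_k$ has a subgradient of sup-norm at most $M$ at every point. Hence $|F_k(x)-F_k(u)|\le2M$ on the simplex.

**Algorithm MD1 (adaptive).** Play $x^k=p^k$, where

$$p_i^k=\frac{\exp\bigl(-\beta_k^{-1}\sum_{t<k}g_i^t\bigr)}{\sum_{j=1}^n\exp\bigl(-\beta_k^{-1}\sum_{t<k}g_j^t\bigr)},\qquad \beta_k=M\sqrt{\frac{k}{\ln n}}.\tag{1}$$

**Theorem 1.** *Let $u\in S_n(1)$ be nonrandom. Under conditions 1, 2, 3a, MD1 satisfies*

$$E\,R(u)\le2M\sqrt{\frac{\ln n}{N}}.\tag{2}$$

*Under conditions 1, 2, 3, for every $\Omega\ge0$,*

$$P\Bigl\{R(u)\ge\frac{2M}{\sqrt N}\bigl(\sqrt{\ln n}+\sqrt{8\Omega}\bigr)\Bigr\}\le e^{-\Omega}.\tag{3}$$

*If also $f_k\equiv f$ and the $\xi^k$ are independent and identically distributed, so that $F_k\equiv F$, then in both bounds $R(u)$ may be replaced by $F\bigl(\frac1N\sum_kx^k\bigr)-\min_{S_n(1)}F$.*

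**Remark 1.** In [5] the bounds are written with $u$ a minimizer of $\sum_kF_k$, and the proof treats this point as nonrandom. Whenever it is nonrandom, (2) and (3) are exactly the bounds of [5]. An adversary who reacts to past noise can make the minimizer random. Then (2) and (3) still hold for each fixed $u$, but they can fail for $\max_uR(u)$ (Example 2). Remark 2 gives a valid bound for that quantity.

Both theorems rest on the following inequality. It assumes nothing about the dependence between the $X_k$.

**Lemma.** *Let $X_1,\dots,X_N$ be measurable functions on a probability space $(T,\mu)$, with $|X_k|\le c_k$ almost everywhere. Let $0<\beta_1\le\dots\le\beta_N$, and put*

$$Y_0=0,\qquad Y_k=X_1+\dots+X_k,\qquad m_k=\frac{\int X_k\,e^{Y_{k-1}/\beta_k}\,d\mu}{\int e^{Y_{k-1}/\beta_k}\,d\mu}.$$

*If $Y_N\ge s$ on a set $A$ with $\mu(A)>0$, then*

$$s\le\sum_{k=1}^N\Bigl(m_k+\frac{c_k^2}{2\beta_k}\Bigr)+\beta_N\ln\frac1{\mu(A)}.\tag{4}$$

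**Proof.** Put $W_\beta(Y)=\beta\ln\int e^{Y/\beta}d\mu$. This is nonincreasing in $\beta$, by Jensen's inequality for the concave function $z^{\beta/\beta'}$, $\beta\le\beta'$.

Let $h(t)=W_{\beta_k}(Y_{k-1}+tX_k)$. Differentiation shows that $h'(t)$ and $\beta_kh''(t)$ are the mean and variance of $X_k$ under the probability measure proportional to $e^{(Y_{k-1}+tX_k)/\beta_k}\mu$. Thus $h'(0)=m_k$ and $h''\le c_k^2/\beta_k$. With $\beta_0=\beta_1$, monotonicity and Taylor's formula give

$$W_{\beta_k}(Y_k)-W_{\beta_{k-1}}(Y_{k-1})\le h(1)-h(0)\le m_k+\frac{c_k^2}{2\beta_k}.$$

The left sides sum to $W_{\beta_N}(Y_N)$, which is at least $s+\beta_N\ln\mu(A)$. ∎

**Proof of Theorem 1.** *The lemma on the coordinates.* Fix a realization of the process. Take $\mu$ uniform on $\{1,\dots,n\}$, $X_k(i)=-g_i^k$ and $c_k=\|g^k\|_\infty$. Then $m_k=-\langle g^k,p^k\rangle$ by (1). For $A=\{i\}$ and $s=Y_N(i)$, inequality (4) reads

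$$\sum_{k=1}^N\langle g^k,p^k-e_i\rangle\le B:=\beta_N\ln n+\sum_{k=1}^N\frac{\|g^k\|_\infty^2}{2\beta_k}.$$

Averaging over $i$ with weights $u_i$ gives

$$NR(u)\le B+\sum_{k=1}^ND_k,\qquad D_k:=F_k(x^k)-F_k(u)-\langle g^k,p^k-u\rangle.\tag{5}$$

The point $x^k=p^k$ is $\mathcal H_k$-measurable, and $E[g^k\mid\mathcal H_k]$ is a subgradient of $F_k$ at this point. Therefore

$$E[D_k\mid\mathcal H_k]\le0.\tag{6}$$

Since $\sum_{k\le N}k^{-1/2}\le2\sqrt N$, condition 3a gives $EB\le2M\sqrt{N\ln n}$. Taking expectations in (5) proves (2).

*The lemma on the probability space.* Under condition 3, almost surely $B\le2M\sqrt{N\ln n}$ and $|D_k|\le c:=4M$. We may assume $\Omega>0$. Apply the lemma with

$$\mu=P,\quad X_k=D_k,\quad \beta_k\equiv b:=c\sqrt{\frac N{2\Omega}},\quad A=\Bigl\{\sum_kD_k\ge2b\Omega\Bigr\}.$$

The weight $e^{Y_{k-1}/b}$ is positive and $\mathcal H_k$-measurable, so $m_k\le0$ by (6). If $P(A)>0$, then (4) gives $2b\Omega\le b\Omega+b\ln(1/P(A))$. Hence

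$$P\Bigl\{\sum_kD_k\ge c\sqrt{2N\Omega}\Bigr\}=P(A)\le e^{-\Omega}.\tag{7}$$

Together with (5), this proves (3).

For the last assertion, take $u$ minimizing $F$. Convexity gives $F\bigl(\frac1N\sum_kx^k\bigr)-F(u)\le R(u)$. ∎

## 3. Online MD with a randomized projection

Now let the $f_k(x;\xi^k)$ be linear in $x$. Then $F_k(x)=\langle l^k,x\rangle$ for an $\mathcal H_k$-measurable vector $l^k$, and the subgradient in condition 2 is $l^k$. As in [5], we add one **condition**:

4. Given $\mathcal H_k$, the point $x^k$ is drawn according to $p^k$, independently of $\xi^k$. In particular, $f_k$ is chosen before the draw.

**Algorithm MD2 (adaptive).** Compute $p^k$ by (1), and play $x^k=e_i$ with probability $p_i^k$.

**Algorithm MD2 (nonadaptive, $N$ known).** Do the same with $\beta_k\equiv M\sqrt{N/(2\ln n)}$.

Starting from $x^1=p^1$, as in [5], changes nothing below.

**Theorem 2.** *Let the losses be linear and let conditions 1, 2, 4 hold. Put $\varepsilon_N=2M\sqrt{(\ln n)/N}$ for adaptive MD2, and $\varepsilon_N=M\sqrt{(2\ln n)/N}$ for nonadaptive MD2. Let $\Omega\ge0$.*

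*(a) Under condition 3a, $E\,R(u)\le\varepsilon_N$ for every nonrandom $u\in S_n(1)$.*

*(b) Under condition 3, for every nonrandom $u\in S_n(1)$,*

$$P\Bigl\{R(u)\ge\varepsilon_N+\frac{2M}{\sqrt N}\sqrt{8\Omega}\Bigr\}\le e^{-\Omega}.$$

*(c) Under condition 3, if there is no noise, that is, $f_k(x;\xi^k)\equiv\langle l^k,x\rangle$ and $g^k=l^k$, then*

$$P\Bigl\{\max_{u\in S_n(1)}R(u)\ge\varepsilon_N+\frac{2M}{\sqrt N}\sqrt{2\Omega}\Bigr\}\le e^{-\Omega}.$$

The threshold in (c) equals $\frac{2M}{\sqrt N}(\sqrt{\ln n}+\sqrt{2\Omega})$ for the adaptive method and $\frac{\sqrt2M}{\sqrt N}(\sqrt{\ln n}+2\sqrt\Omega)$ for the nonadaptive one. These are the two refinements stated in [5, Theorem 2].

**Proof of Theorem 2.** In the proof of Theorem 1, the equality $x^k=p^k$ was used only to obtain (6). Here $E[x^k\mid\mathcal H_k]=p^k$ and $E[g^k\mid\mathcal H_k]=l^k$, so

$$E[D_k\mid\mathcal H_k]=\langle l^k,p^k-u\rangle-\langle l^k,p^k-u\rangle=0.$$

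For either choice of $\beta_k$ we have $\beta_N\ln n+\sum_kM^2/(2\beta_k)\le N\varepsilon_N$. Thus (5) and (7) give (a) and (b).

Without noise, $D_k=\langle l^k,x^k-p^k\rangle$ does not depend on $u$, and $|D_k|\le2M$. Maximize over $u$ in (5) and use (7) with $c=2M$. This proves (c). ∎

**Remark 2.** A random comparison point can be allowed in the noisy case at the cost of a union bound. Assume the conditions of (3) or of Theorem 2(b), and put $l^k=E[g^k\mid\mathcal H_k]$. For both methods,

$$N\max_uR(u)\le\max_i\sum_k\langle l^k,x^k-e_i\rangle.$$

For each $i$, the variables $\langle l^k,x^k-e_i\rangle-\langle g^k,p^k-e_i\rangle$ have conditional mean zero and are bounded by $4M$. Apply (7) to them with $\Omega+\ln n$ in place of $\Omega$, and sum the probabilities over $i$. For the adaptive methods this gives

$$P\Bigl\{\max_uR(u)\ge\frac{2M}{\sqrt N}\bigl(\sqrt{\ln n}+\sqrt{8(\Omega+\ln n)}\bigr)\Bigr\}\le e^{-\Omega}.$$

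In particular, the bound of [5] with $\sqrt{18\Omega}$ holds even for a random minimizer when $\Omega\ge\frac45\ln n$.

## 4. Applications and limitations

The first example shows that the same lemma covers the bandit application of [5] in expectation. The second justifies Remark 1. Neither is used in the proofs above.

**Example 1 (multi-armed bandits).** Let $l^k\in[0,1]^n$. At every step, draw an arm $j$ from $p^k$, observe only $l_j^k$, and set $g^k=(l_j^k/p_j^k)e_j$. Then $E[g^k\mid\mathcal H_k]=l^k$, so (6) holds, although condition 3a need not.

In the proof of the lemma, $c_k^2$ serves only to bound the variance of $X_k$ for $t\in[0,1]$. For $X_k=-g^k$, increasing $t$ can only lower the mass of the coordinate $j$. The variance is therefore at most $p_j^k(g_j^k)^2\le1/p_j^k$, which has conditional mean $n$. So (2) holds for adaptive MD2 run with $M=\sqrt n$:

$$\max_uE\,R(u)\le2\sqrt{\frac{n\ln n}{N}}.$$

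This is the known bound for Exp3 [17, Theorem 3.1].

**Example 2 (an adversary who reacts to the noise).** We show that in (2), (3) and Theorem 2(a), (b), one cannot replace $R(u)$ by $\max_uR(u)$. The example applies to all three algorithms. Let $M=1$ and

$$a=\sqrt{N\ln n},\qquad J=\lceil1.2\,a\rceil,\qquad K=N-J,$$

with $N$ large enough that $K>0$.

For $k\le K$ let $f_k(x;\xi^k)=\langle\xi^k,x\rangle$, where all the $\xi_i^k$ are independent uniform signs. Then $g^k=\xi^k$ and $F_k=0$. Put $L_i=\sum_{k\le K}\xi_i^k$, and let $i^*$ be the first index maximizing $L_i$. In the last $J$ steps the adversary uses the noiseless linear loss with coefficient $-1$ at $i^*$ and $+1$ elsewhere. Conditions 1–3 hold, as does condition 4 for MD2, and

$$NR(e_{i^*})=2J-2Q\ge0,\qquad Q=\sum_{k>K}x_{i^*}^k.$$

Consider the event $G=\{\max_iL_i-\min_iL_i\ge2J\}\in\mathcal H_{K+1}$. For fixed $n$ and $N\to\infty$, the central limit theorem gives

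$$P(G)\to P\Bigl\{\max_iZ_i-\min_iZ_i\ge2.4\sqrt{\ln n}\Bigr\},$$

where $Z_1,\dots,Z_n$ are independent standard normal variables. This limit tends to $1$ as $n\to\infty$, because $\max_iZ_i/\sqrt{2\ln n}\to1$ in probability and $2.4<2\sqrt2$.

On $G$, before step $k>K$, the accumulated subgradient at $i^*$ exceeds that at some other coordinate by at least $2(N-k+1)$. Hence $p_{i^*}^k\le e^{-2(N-k+1)/\beta_N}$, and

$$E[Q\mathbf 1_G]\le\sum_{r\ge1}e^{-2r/\beta_N}\le\frac{\beta_N}2\le\frac a{2\ln n}.$$

By Markov's inequality, $P(G\cap\{Q>0.1a\})\le5/\ln n$. Therefore

$$P\Bigl\{\max_uR(u)\ge2.2\sqrt{\frac{\ln n}N}\Bigr\}\ge P(G)-\frac5{\ln n}.$$

The right side is arbitrarily close to $1$ if first $n$ and then $N$ is taken large. Since $\max_uR(u)\ge0$, its expectation then exceeds $2\sqrt{(\ln n)/N}$. Moreover, for any fixed $C$ and $\Omega>0$, the threshold $\frac2{\sqrt N}(\sqrt{\ln n}+C\sqrt\Omega)$ is exceeded with probability greater than $e^{-\Omega}$ for such $n$ and $N$. So the restriction on $u$ cannot be removed by enlarging the constants $8$ or $18$.
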